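\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bK}{\beta_{\mathrm K}}
\newcommand{\bd}{\beta_{\mathrm d}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Exactness of the Franz-Parisi criterion for the Kauzmann\\
transition in a class of sparse $p$-spin models at zero field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kauzmann temperature of a sparse spin glass is computed in practice by comparing two solutions of the Franz-Parisi equations: the paramagnetic one and the one reached from frozen initial data. The rigorous characterization requires an optimization over all distributions of cavity fields. We prove that, at zero magnetic field and every temperature, each optimizer is one of these two solutions in two families of models. The first is the $\pm J$ $p$-spin model on $C$-regular random graphs with $C>p\ge4$, or with $p=3$ and $C$ either equal to $4$ or sufficiently large. This covers all but finitely many pairs $C>p\ge3$. The second is the model on Erd\H{o}s-R\'enyi graphs with $p\ge4$, any connectivity and any symmetric couplings. For the first family, the Kauzmann temperature is consequently the unique zero of the complexity of the frozen-start solution in the range where that solution is nontrivial, and the planted model has exactly one first-order transition.
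\end{abstract}

\section{Introduction}

The Franz-Parisi potential \cite{FP} is the free energy of a system held at a given overlap with an equilibrium configuration. In a mean-field glass it is expected to have two minima. The gap between them measures the complexity, and the Kauzmann transition occurs when the gap closes. Ueda and Kabashima \cite{UK} derived the replica symmetric potential of the $p$-spin model on regular random graphs. They showed that its stationary points with ultrametric multi-body overlaps solve the one-step replica symmetry breaking equation with Parisi parameter one. They then computed the transition temperature from the condition $g_{\rm SG}=g_{\rm para}$.

This procedure presupposes that there is only one relevant glassy solution. The unknown is a probability distribution, and iteration from frozen initial data finds only the largest solution, which describes reconstruction on the tree \cite{MM}. An intermediate solution could reach zero complexity first, and the computed temperature would then be wrong. Intermediate branches do matter in related systems, such as irregular codes on the erasure channel \cite{MMU}.

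The rigorous theory leaves this point open. The transition is known to be determined by an infinite-dimensional variational problem, for Poisson degrees \cite{CKPZ,CEJKK} and for prescribed degrees \cite{CHLMPP}. The recent proofs of the M\'ezard-Parisi formula \cite{OAI,Pan} also give variational characterizations. In coding theory, the identification of the optimizer with the solution found by iteration is a form of the Maxwell conjecture. Results of this kind are available for erasure channels, where the equation is scalar \cite{MMU}, and for two-body interactions \cite{YP}. They are also available when a parameter is large, for regular parity-check codes \cite{KRU,GMU} and regular $k$-SAT \cite{BC}. We know of no such result for the sparse $p$-spin model at positive temperature with a given small $p\ge3$.

The objective of this paper is to identify the optimizer at zero field, for the $\pm J$ regular models with all but finitely many pairs $C>p\ge3$ and for the Erd\H{o}s-R\'enyi models with $p\ge4$. The pair $(p,C)=(3,4)$ used in the numerical work of \cite{UK} is included. For these models we show that every nontrivial solution of non-positive complexity is the largest solution.

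The proof uses one inner product with two diagonal forms. Interaction nodes act diagonally on multi-body overlaps, and spin nodes act diagonally on a Fourier transform of the field distribution. This lets us show that a solution of non-positive complexity has strong fields, and that there is only one solution with strong fields. The two transforms and the duality rule linking them are standard in coding theory \cite{RU,KYMP}, and a related pair of multiplication operators is used for a different problem in \cite{Deg}. Comparison in the degradation order is also the basis of \cite{YP}.

Section \ref{sec:model} defines the models and states the results. Section \ref{sec:complexity} bounds the fields of a solution of non-positive complexity, and section \ref{sec:unique} proves uniqueness. Section \ref{sec:transition} treats the transition temperatures, and section \ref{sec:conclusion} lists what remains open. Elementary inequalities and the case $p=3$ are in the appendices.

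\section{Model setup}\label{sec:model}

We consider $N$ Ising spins with partition function
\[
Z=\sum_{\sigma}\exp\Big(\beta\sum_aJ_a\prod_{i\in a}\sigma_i\Big),\qquad 0<\beta<\infty,
\]
where each interaction $a$ involves $p\ge3$ spins. In the \emph{regular model}, every spin has $C$ half-edges, which are matched uniformly at random to those of $CN/p$ interactions. The $J_a$ are independent fair signs. In the \emph{Erd\H{o}s-R\'enyi model}, a Poisson number of interactions with mean $CN/p$ is placed uniformly at random. The $J_a$ are independent copies of a symmetric real random variable $J$ that is not almost surely zero. We write $k=p-1$ and, in the regular model, $d=C-1$.

\subsection{Self-consistent equation}

Let $\cP$ be the set of probability measures on $[0,1]$, with the weak topology. An element $x\in\cP$ is the law of $|\theta|$, where $\theta=\tanh h$ is a cavity magnetization with a symmetric sign. Take independent $\theta,\theta'$ associated with $x,x'$. Let $x\boxtimes x'$ be the law of $|\theta\theta'|$, and define $x\circledast x'$ by
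\[
\int f\,{\rm d}(x\circledast x')=\E\Big[(1+\theta\theta')\,f\Big(\Big|\frac{\theta+\theta'}{1+\theta\theta'}\Big|\Big)\Big].
\]
Both products are continuous, commutative and associative, and they extend bilinearly to signed measures. Let $c$ be the law of $\tanh(\beta|J|)$, and put
\begin{equation}\label{eq:T}
\hat x=c\boxtimes x^{\boxtimes k},\qquad Tx=\E\,\hat x^{\circledast D}.
\end{equation}
Here $D=d$ in the regular model, and $D$ is Poisson with mean $C$ in the Erd\H{o}s-R\'enyi model. The multi-body overlaps of $x$ and the associated information are
\[
m_j(x)=\int\theta^{2j}{\rm d}x,\qquad
I(x)=\E[(1+\theta)\log(1+\theta)]=\sum_{j\ge1}\gamma_jm_j(x),\qquad \gamma_j=\frac1{2j(2j-1)}.
\]
The complexity functional is
\begin{equation}\label{eq:Sigma}
\Sigma(x)=\E\, I(\hat x^{\circledast D'})-C\,I(\hat x)+\frac{Ck}p\,I(\hat x\boxtimes x),
\end{equation}
where $D'=C$ in the regular model and $D'=D$ otherwise. It is continuous, and $\Sigma(\delta_0)=0$.

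We call a fixed point of $T$ a \emph{solution}. In the regular model, $x=Tx$ is the equation for the ultrametric stationary points in section 4 of \cite{UK} at zero field, and $\Sigma(x)=\beta(g_{\rm SG}-g_{\rm para})$ there.

Let $\cK$ be the cone of finite signed measures $\nu$ on $[0,1]$ with $\int f\,{\rm d}\nu\ge0$ for every continuous convex nondecreasing $f$. Such measures have total mass zero. We write $\mu\preceq\nu$ if $\nu-\mu\in\cK$. On $\cP$ this is the degradation order \cite{RU}, with least element $\delta_0$ and greatest element $\delta_1$. Multiplication by an element of $\cP$ preserves $\cK$, for either product. Indeed, if $f$ is even and convex, then $f(\theta\theta')$ and $(1+\theta\theta')f((\theta+\theta')/(1+\theta\theta'))$ are convex in $\theta$. Hence $T$ is monotone, and
\[
x_+=\lim_{n\to\infty}T^n\delta_1
\]
exists and is the largest solution.

\subsection{Main results}

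\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Consider either
\begin{itemize}
\item[(a)] the regular $\pm J$ model with $C>p\ge4$, or with $p=3$ and $C=4$, or with $p=3$ and $C\ge C_0$; or
\item[(b)] the Erd\H{o}s-R\'enyi model with $p\ge4$, any $C>0$ and any symmetric couplings.
\end{itemize}
For every $\beta$, if $x\ne\delta_0$ is a solution with $\Sigma(x)\le0$, then $x=x_+$. Every minimizer of $\Sigma$ on $\cP$ is $\delta_0$ or $x_+$. In particular,
\[
\min_{x\in\cP}\Sigma(x)=\min\{0,\Sigma(x_+)\}.
\]
\end{theorem}

In the regular model, let $\bar Z=2^N(\cosh\beta)^{CN/p}$ be the annealed partition function. The planted law $\PP^*$ of the disorder is defined by ${\rm d}\PP^*/{\rm d}\PP=Z/\bar Z$. Up to a gauge transformation, it is the model on the Nishimori line. We write $\Sigma_+(\beta)=\Sigma(x_+)$.

\begin{theorem}\label{thm:TK}
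In case (a) of Theorem \ref{thm:main} there are $0<\bd<\bK<\infty$ with the following properties.
\begin{itemize}
\item[(i)] We have $x_+=\delta_0$ for $\beta<\bd$. The complexity $\Sigma_+$ is positive on $(\bd,\bK)$, zero at $\bK$, and negative on $(\bK,\infty)$.
\item[(ii)] We have $N^{-1}\E\log(Z/\bar Z)\to0$ for $\beta\le\bK$. For $\beta>\bK$, its upper limit is negative.
\item[(iii)] We have $N^{-1}\E^*\log(Z/\bar Z)\to\max\{0,-\Sigma_+(\beta)\}$ for all $\beta$. This limit is continuously differentiable except at $\bK$, where its derivative jumps.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:ER}
Consider the Erd\H{o}s-R\'enyi model with $p\ge4$ and standard Gaussian couplings, at a fixed $\beta$. Its condensation threshold is $C_{\rm cond}=\inf\{C>0:\Sigma(x_+)<0\}$.
\end{corollary}

\section{Fourier approach to the complexity}\label{sec:complexity}

\subsection{Two representations of one inner product}

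For $x\in\cP$, define a symmetric measure $\tilde x$ on $\mathbb R$ and its Fourier transform by
\[
\int f\,{\rm d}\tilde x=\E[f(h)\sech h],\qquad b_\omega(x)=\E[\cos(\omega h)\sech h].
\]
Infinite fields contribute zero. Since $1+\theta\theta'=\cosh(h+h')/(\cosh h\cosh h')$, the product $\circledast$ corresponds to ordinary convolution of the measures $\tilde x$. Therefore
\[
m_j(x\boxtimes x')=m_j(x)m_j(x'),\qquad b_\omega(x\circledast x')=b_\omega(x)b_\omega(x').
\]
The definitions also give the duality rule \cite{RU}
\begin{equation}\label{eq:dual}
I(x\circledast x')+I(x\boxtimes x')=I(x)+I(x').
\end{equation}

The function $W(h)=[\log2-I(\delta_{\tanh|h|})]\cosh h=\cosh h\log(2\cosh h)-h\sinh h$ is bounded and satisfies
\[
W-W''=\sech h=\int_0^\infty\cos(\omega h)\sech(\pi\omega/2)\,{\rm d}\omega .
\]
Thus $W(h)=\int\cos(\omega h)\,{\rm d}\kappa$, and
\begin{equation}\label{eq:fourier}
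I(x)=\int(1-b_\omega(x))\,{\rm d}\kappa,\qquad
{\rm d}\kappa=\frac{{\rm d}\omega}{(1+\omega^2)\cosh(\pi\omega/2)}\quad(\omega>0).
\end{equation}
The total mass of $\kappa$ is $\log2$. For signed measures $\mu,\nu$ of total mass zero, (\ref{eq:dual}) and (\ref{eq:fourier}) yield
\begin{equation}\label{eq:parseval}
\langle\mu,\nu\rangle:=\sum_j\gamma_jm_j(\mu)m_j(\nu)=\int b_\omega(\mu)b_\omega(\nu)\,{\rm d}\kappa .
\end{equation}
Elements of $\cK$ have nonnegative moments, so
\begin{equation}\label{eq:positive}
\langle\mu,\nu\rangle\ge0\qquad(\mu,\nu\in\cK).
\end{equation}

\subsection{Stationarity}

The following observation is standard; see \cite{KYMP}.

\begin{lemma}\label{lem:stationary}
A local minimizer of $\Sigma$ on $\cP$ is a solution.
\end{lemma}

\begin{proof}
Write $m_j=m_j(x)$ and $\hat m_j=m_j(c)m_j^k$. Vary $x$ along a segment or, in the regular model, vary $\beta$. By (\ref{eq:dual}), the derivative of $\Sigma$ is
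\begin{equation}\label{eq:variation}
\dot\Sigma=C\sum_j\gamma_j\Big[\frac kp(\hat m_jm_j)^{\textstyle\cdot}-\dot{\hat m}_j\,m_j(Tx)\Big].
\end{equation}
In the direction $Tx-x$, this equals $-Ck\sum_j\gamma_jm_j(c)m_j^{k-1}(m_j(Tx)-m_j)^2$. If $x\ne\delta_0$, all the weights are positive, so local minimality forces $Tx=x$. The point $\delta_0$ is always a solution.
\end{proof}

\subsection{Solutions of non-positive complexity}

Let $x\neq\delta_0$ be a solution. We put
\[
z(\omega)=1-b_\omega(\hat x),\qquad B=b_0(\hat x),\qquad z_0=1-B.
\]
Then $0<z_0\le z(\omega)\le2$. The number $z_0$ measures the strength of the fields. It is nondecreasing in the order $\preceq$, because $-\sqrt{1-\theta^2}$ is convex and increasing.

Substitution of (\ref{eq:fourier}) and (\ref{eq:parseval}) into (\ref{eq:Sigma}) gives
\begin{equation}\label{eq:F}
\Sigma(x)=-\int F(z(\omega))\,{\rm d}\kappa,\qquad
F(z)=\frac yp-1+
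\begin{cases}
(1-z)^d\,(1-z+ky/p)&\text{(regular)},\\
{\rm e}^{-y}\,(1+ky/p)&\text{(Erd\H{o}s-R\'enyi)}.
\end{cases}
\end{equation}
Here and below, $y=Cz$. The function $F$ is negative for small $z>0$. We first control how far $z(\omega)$ can exceed $z_0$.

\begin{lemma}\label{lem:norm}
We have $\int z^2{\rm d}\kappa\le2z_0^2\varrho(z_0)$, where $\varrho\le1$ and
\[
\varrho(z_0)\le1-0.849z_0+z_0^2/4\le1-0.72z_0\qquad(z_0\le1/2).
\]
\end{lemma}

\begin{proof}
Let $\iota(\tau)=\sum_j\gamma_j\tau^{2j}$. By (\ref{eq:parseval}), $\int z^2{\rm d}\kappa=\|\hat x-\delta_0\|^2$ and $\|\delta_\theta-\delta_0\|^2=\iota(\theta^2)$.

We claim that $u\mapsto\sqrt{\iota(1-u^2)}$ is concave on $[0,1]$. With $\tau=1-u^2$ and $\ell=\iota'(\tau)=\artanh\tau$, this is the inequality
\[
\iota(\tau)\Big(\frac2{1+\tau}-\ell\Big)\le(1-\tau)\ell^2 .
\]
Since $\iota(\tau)\le\tau\ell/2$, it suffices that $2\tau/(1+\tau)\le(2-\tau)\ell$, which follows from $\ell\ge\tau$.

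The triangle inequality and Jensen's inequality now give the bound with $2z_0^2\varrho(z_0)=\iota(z_0(2-z_0))$. Concavity also gives $\varrho\le\varrho(0+)=1$. For $z_0\le1/2$, use $\iota(\tau)\le\frac12\tau^2(1+0.23\tau^2)$ for $\tau\le3/4$, together with $z_0(1-z_0/2)^4\le0.164$.
\end{proof}

\begin{proposition}\label{prop:area}
Let $p\ge4$, and let $C>p$ in the regular model. If $x\ne\delta_0$ is a solution with $\Sigma(x)\le0$, then
\begin{equation}\label{eq:area}
Cz_0\sqrt{\varrho(z_0)}>p/2 .
\end{equation}
\end{proposition}

\begin{proof}
In the Erd\H{o}s-R\'enyi model, let $G=F$. In the regular model, let $\alpha=(2Ck/p-1)/4$ and note that
\[
F(z)+\alpha z^2(1-z)^{d-1}=\frac yp-1+g(z),\qquad
g(z)=(1-z)^{d-1}\Big(1-\frac z2\Big)\Big(1+\frac{ky}p-\frac{3z}2\Big).
\]
We define $G(z)=y/p-1+g(z)\mathbf 1\{z\le1\}$. If $d$ is odd, then $F\le G$ on $[0,2]$. If $d$ is even, then $g\le0$ on $[1,2]$, and (\ref{eq:positive}) gives
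\[
\int z^2(1-z)^{d-1}{\rm d}\kappa=\langle\hat x-\delta_0,\ \hat x^{\circledast(d-1)}\circledast(\hat x-\delta_0)\rangle\ge0 .
\]
In every case, therefore, $\int F\,{\rm d}\kappa\le\int G\,{\rm d}\kappa$.

Appendix \ref{ap:major} shows that, with $s=Cz/p$,
\begin{equation}\label{eq:major}
G(z)<0.3408\,s^2-0.984\min\{s,1/2\}^2\qquad(0<z\le2).
\end{equation}
Let $s_0=Cz_0/p$. We integrate (\ref{eq:major}), using $z\ge z_0$, Lemma \ref{lem:norm} and $0.984\log2>0.6816$. This gives
\[
0\le-\Sigma(x)<0.6816\,\big[s_0^2\varrho(z_0)-\min\{s_0,1/2\}^2\big].
\]
Since $\varrho\le1$, we must have $s_0>1/2$, and (\ref{eq:area}) follows.
\end{proof}

\section{Uniqueness of the ultrametric solution with strong fields}\label{sec:unique}

By compactness of $\cP$ and Lemma \ref{lem:stationary}, it suffices to prove the first assertion of Theorem \ref{thm:main}.

\subsection{Erd\H{o}s-R\'enyi graphs}

The idea is that the self-consistent equation itself supplies a positive eigenvector of an operator that dominates the difference of two solutions.

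\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $x\ne\delta_0$ be a solution with $\Sigma(x)\le0$. Put $\nu=x_+-x$, $\hat\nu=\hat x_+-\hat x$ and $\xi=\hat x_+-\delta_0$, so that $0\preceq\hat\nu\preceq\xi$. On measures of mass zero, define
\[
A\mu=c\boxtimes x_+^{\boxtimes(k-1)}\boxtimes\mu,\qquad
S\mu=\sum_{i\ge0}\PP(D>i)\,\hat x_+^{\circledast i}\circledast\mu .
\]
Both operators preserve $\cK$. The first multiplies $m_j$ by a nonnegative number. The second multiplies $b_\omega$ by
\[
S(\omega)=C\int_0^1{\rm e}^{-uCz_+(\omega)}{\rm d}u,\qquad z_+(\omega)=1-b_\omega(\hat x_+).
\]
By (\ref{eq:parseval}), both are symmetric and positive semidefinite. The equation $Tx_+=x_+$ gives $S\xi=x_+-\delta_0$, and hence $AS\xi=\xi$.

Let $u_n=\langle S\hat\nu,(AS)^n\hat\nu\rangle$. Since $0\preceq(AS)^n\hat\nu\preceq\xi$, this sequence is nonnegative and bounded, by (\ref{eq:positive}). The Cauchy-Schwarz inequality gives $u_n^2\le u_{n-1}u_{n+1}$. A bounded log-convex sequence is nonincreasing, so $u_1\le u_0$.

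We have $\hat\nu=A_*\nu$, where $A_*$ multiplies $m_j$ by $m_j(c)\sum_{i<k}m_j(x)^im_j(x_+)^{k-1-i}$. Thus $0\le A_*\le kA$ as quadratic forms, and
\[
u_0^2=\langle S\hat\nu,A_*\nu\rangle^2\le\langle S\hat\nu,A_*S\hat\nu\rangle\langle\nu,A_*\nu\rangle\le k\,u_1\langle\nu,\hat\nu\rangle .
\]
It follows that $u_0\le k\langle\nu,\hat\nu\rangle$. In the Fourier representation, this reads
\begin{equation}\label{eq:compare}
\int(S-kS_*)\,b_\omega(\hat\nu)^2\,{\rm d}\kappa\le0,\qquad
S_*(\omega)=C\int_0^1{\rm e}^{-(1-u)Cz(\omega)-uCz_+(\omega)}{\rm d}u .
\end{equation}

By Proposition \ref{prop:area}, both $Cz(\omega)$ and $Cz_+(\omega)$ are at least $y_0=Cz_0>p/2$. The ratio $S_*/S$ is at most the average of the increasing function ${\rm e}^{-(1-u)y_0}$ with weight ${\rm e}^{-uCz_+}$. This average is largest when $Cz_+=y_0$. Hence
\[
\frac{kS_*}{S}\le\frac{ky_0}{{\rm e}^{y_0}-1}\le\frac{p(p-1)/2}{{\rm e}^{p/2}-1}<1\qquad(p\ge4).
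\]
Now (\ref{eq:compare}) forces $\|\hat\nu\|=0$. Thus $\hat x=\hat x_+$ and $x=x_+$.
\end{proof}

\subsection{Regular graphs}

For even $C$, the analogous comparison of multipliers fails when $b_\omega(\hat x)$ is close to $-B$. For regular graphs we therefore use a different test function.

We identify a measure with its sequence of moments in the Hilbert space $\cH=\ell^2(\gamma)$. This embeds $\cP$ homeomorphically as a compact convex set. For every $\epsilon>0$, the vectors $\delta_\theta-\delta_0$ with $\theta<\epsilon$ span a dense subspace, since a power series that vanishes on an interval is zero. At a solution $x\neq\delta_0$, define
\[
A\mu=c\boxtimes x^{\boxtimes(k-1)}\boxtimes\mu,\qquad V\mu=\hat x^{\circledast(d-1)}\circledast\mu,\qquad L=kd\,VA .
\]
By (\ref{eq:parseval}), $A$ and $V$ extend to self-adjoint contractions of $\cH$. The operator $A$ is nonnegative and compact, as its $j$th eigenvalue is at most $\tanh^{2j}\beta$. The spectral radius of $L$ is
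\[
\lambda(x)=\|Q\|,\qquad Q=kd\,A^{1/2}VA^{1/2}.
\]

Let $\pi$ be the probability measure on $[-\beta,\beta]$ obtained by normalizing $\tilde{\hat x}$. Under $\tE$, let $X$ be the sum of $d$ independent variables $h_i$ with law $\pi$. Then $\tilde x$ is $B^d$ times the law of $X$, and $\tE\cosh h_1=1/B$. We write $\rho=\sinh\beta/\beta$.

\begin{lemma}\label{lem:stable}
We have $\lambda(x)<1$ if
\begin{equation}\label{eq:stab}
\tE\big[k\rho|X|+{\rm e}^{-|X|}\big]<B^{-d}.
\end{equation}
\end{lemma}

\begin{proof}
For a measure $\mu$ of mass zero with compact support in $[0,1)$, define
\[
U_\mu(u)=\int(\theta-u)_+\,{\rm d}\mu,\qquad
R_\mu(h)=U_\mu(\tanh|h|)\cosh h=2\int\big(\sinh(h'-h)\big)_+\,\tilde\mu({\rm d}h').
\]
The last expression shows that $R_{V\mu}=(B\pi)^{*(d-1)}*R_\mu$. We also have $U_{A\mu}(u)=\E[aU_\mu(u/a)]$, where $a$ has law $c\boxtimes x^{\boxtimes(k-1)}$.

Let $\Theta=\tanh H\ge0$ have law $x$. Our test function is
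\[
\zeta_x(h)=\E[H\sech H;\,H>|h|].
\]
For almost every $h$, it equals $2\int_{h'>h}h'\,\tilde x({\rm d}h')$. Exchangeability of the $h_i$ therefore gives
\begin{equation}\label{eq:zerobias}
\zeta_x=d\,(B\pi)^{*(d-1)}*\zeta_{\hat x}\quad\text{almost everywhere}.
\end{equation}
This is the zero-bias identity for independent sums \cite{GR}.

Suppose that $|R_\mu|\le\zeta_x$. Put $\phi=\E[H\sech H]/\E\Theta$. Since $H/\sinh H$ is decreasing, Chebyshev's association inequality with weight $\Theta$ gives
\[
|U_\mu(u)|\le\phi\sqrt{1-u^2}\;\E[\Theta;\,\Theta>u].
\]
Taking $a$ independent of $\Theta$, we obtain
\[
|U_{A\mu}(u)|\le\phi\sqrt{1-u^2}\;\E[a\Theta;\,a\Theta>u].
\]
The variable $a\Theta$ has law $\hat x$, and $\tanh h\le\rho\,h\sech h$ for $0\le h\le\beta$. Hence $|R_{A\mu}|\le\rho\phi\,\zeta_{\hat x}$. By (\ref{eq:zerobias}), $|R_{L\mu}|\le k\rho\phi\,\zeta_x$ almost everywhere. This holds everywhere, since both sides are even and right-continuous on $[0,\infty)$.

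For small $\theta$, the measure $\mu=\delta_\theta-\delta_0$ satisfies $|R_\mu|\le{\rm const}\cdot\zeta_x$. The function $\zeta_x$ has compact support, and $m_j(\mu)=2j(2j-1)\int u^{2j-2}U_\mu(u)\,{\rm d}u$. Thus $\|L^n\mu\|=O((k\rho\phi)^n)$ on a dense subspace. Since $Q^nA^{1/2}=A^{1/2}L^n$, an eigenvector $v$ of $Q$ whose eigenvalue exceeds $k\rho\phi$ in modulus would satisfy $A^{1/2}v=0$, which is impossible. Therefore $\lambda(x)\le k\rho\phi$. Finally,
\[
\phi=\frac{\tE|X|}{\tE\sinh|X|}=\frac{\tE|X|}{B^{-d}-\tE\,{\rm e}^{-|X|}},
\]
so (\ref{eq:stab}) says that $k\rho\phi<1$.
\end{proof}

\begin{lemma}\label{lem:index}
Let $x\ne\delta_0$ be a solution. If $\lambda(x')<1$ for every solution $x'\succeq x$, then $x=x_+$.
\end{lemma}

\begin{proof}
The set $\mathcal X=\{v\in\cP:v\succeq x\}$ is compact and convex, and $T$ maps it continuously into itself. Let $x'\in\mathcal X$ be a solution, with operators $A,V,L$. For $v\in\mathcal X$ we have $Tv-x'=V_vA_v(v-x')$, where $A_v$ and $V_v$ have the multipliers
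\[
m_j(c)\sum_{i<k}m_j(v)^im_j(x')^{k-1-i},\qquad \sum_{i<d}b_\omega(\hat v)^ib_\omega(\hat x')^{d-1-i}.
\]
As $v\to x'$, we have $A_v\to kA$ in norm and $V_v\to dV$ strongly, with $\|V_v\|\le d$. Since $A$ is compact, $V_vA_v\to L$ in norm. Choose an equivalent norm in which $\|L\|<1$. Then $T$ strictly reduces the distance to $x'$ in a neighbourhood of $x'$.

The solutions in $\mathcal X$ are therefore isolated, and so finite in number. We use the fixed-point index for continuous maps of a compact convex set. It is additive, invariant under homotopy, and equal to one for constant maps \cite[section 11]{Amann}. Near $x'$, the maps $v\mapsto(1-u)Tv+ux'$, $0\le u\le1$, have no fixed point other than $x'$. Thus each solution has index one. The total index on $\mathcal X$ is also one, by convexity. Hence $\mathcal X$ contains exactly one solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
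Let $C>p\ge4$, and let $x\ne\delta_0$ be a solution with $\Sigma(x)\le0$. Put $w=z_0/B$, so that $1/B=1+w$. If $z_0\le1/2$, then (\ref{eq:area}) and Lemma \ref{lem:norm} give $Cz_0>\frac p2(1+0.36z_0)$. If $z_0>1/2$, then $w>1$. In both cases,
\begin{equation}\label{eq:w1}
w\ge w_1:=\min\Big\{1,\ \frac{p/2}{C-0.68p}\Big\}.
\end{equation}
By monotonicity of $z_0$, the same bound holds for every solution above $x$. Appendix \ref{ap:stab} shows that (\ref{eq:w1}) implies (\ref{eq:stab}). Lemmas \ref{lem:stable} and \ref{lem:index} then give $x=x_+$. The cases with $p=3$ are treated in appendix \ref{ap:p3}.
\end{proof}

\section{Transition temperatures}\label{sec:transition}

We use the mutual information formula of \cite{CHLMPP} for low-density generator matrix codes on the binary symmetric channel. For the regular model, let $\sigma^*$ be uniform, and let $J_a$ be $\prod_{i\in a}\sigma_i^*$ times an independent sign of mean $\tanh\beta$. The disorder then has law $\PP^*$. In our notation, the formula says that the mutual information per spin between $\sigma^*$ and the disorder converges to $(C/p)I(c)+\min_{\cP}\Sigma$. Equivalently,
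\begin{equation}\label{eq:K}
K(\beta):=\lim_{N\to\infty}\frac1N\E^*\log\frac Z{\bar Z}=-\min_{x\in\cP}\Sigma(x).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:TK}]
Theorem \ref{thm:main} gives $K=\max\{0,-\Sigma_+\}$. The function $K$ is continuous by (\ref{eq:K}). It is nondecreasing, because it is a relative entropy per spin, and independent flips of the couplings lower $\beta$ in $\PP^*$ while preserving $\PP$. As $\beta\to\infty$, we have $\Sigma(\delta_1)\to(1-C/p)\log2<0$. Thus $\bK=\inf\{\beta:K(\beta)>0\}$ is finite.

The solution $x_+$ increases with $\beta$. Let $\bd=\inf\{\beta:x_+\ne\delta_0\}$, so that $\bd\le\bK$. Subadditivity of $\tanh$ gives $m_1(Tx)\le d^2\tanh^2\beta\;m_1(x)$, so $\bd>0$. At a nontrivial solution, (\ref{eq:variation}) gives
\begin{equation}\label{eq:dbeta}
\partial_\beta\Sigma(x)=-\frac Cp\sum_j\gamma_j\,m_j(x)^p\,\partial_\beta\tanh^{2j}\beta<0 .
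\end{equation}

\emph{Part (i).} For $\beta>\bK$ we have $\Sigma_+=-K<0$. If $\Sigma_+(\beta)\le0$ for some $\beta\in(\bd,\bK)$, then (\ref{eq:dbeta}) makes $K$ positive just above $\beta$, a contradiction.

For $\beta>\bK$, the value $z_0$ of $x_+$ is bounded away from zero, by Proposition \ref{prop:area} or appendix \ref{ap:p3}. A limit point of $x_+$ as $\beta\downarrow\bK$ is therefore a nontrivial solution with $\Sigma=0$. By Theorem \ref{thm:main}, it equals $x_+(\bK)$.

Let $q=m_1(x_+(\bK))$. At $\bK$, the only minimizer of $\Sigma$ on the compact set $\{m_1\ge q/2\}$ is $x_+$. For nearby $\beta$, a minimizer on this set thus has $m_1>q/2$. It is a nontrivial solution by Lemma \ref{lem:stationary}. Hence $\bd<\bK$.

\emph{Part (iii).} The derivative $\partial_\beta\Sigma(x)$ is jointly continuous in $(\beta,x)$. For $\beta>\bK$ the minimizer is unique, and hence continuous in $\beta$. The envelope theorem gives $K'=-\partial_\beta\Sigma(x_+)$. By (\ref{eq:dbeta}), this has a positive limit as $\beta\downarrow\bK$, whereas $K=0$ for $\beta\le\bK$.

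\emph{Part (ii).} Let $\Lambda=N^{-1}\log(Z/\bar Z)$, so that $\E\Lambda\le0$. By a gauge transformation, its law under $\PP^*$ is that obtained from independent couplings of mean $\tanh\beta$. Changing one coupling or switching two edges changes $N\Lambda$ by a bounded amount. By Azuma's inequality, under either law, $\Lambda$ deviates from its mean by more than $\epsilon$ with probability at most $2{\rm e}^{-a\epsilon^2N}$, where $a>0$ is a constant.

On the event $\{|\Lambda|\le\epsilon\}$, the two laws agree up to a factor ${\rm e}^{\epsilon N}$. Suppose that the mean of $\Lambda$ tends to zero under one law along a subsequence. Then, for every $\epsilon>0$, this event eventually has probability at least $\frac12{\rm e}^{-\epsilon N}$ under the other law. By concentration, the other mean also tends to zero along that subsequence. Together with (\ref{eq:K}), this proves (ii).
\end{proof}

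By the same concentration bound, Theorem \ref{thm:TK} is unchanged if the graph is conditioned to be simple. The proof of Lemma \ref{lem:index} also shows that $T^n\delta_1$ converges to $x_+$ geometrically in $\cH$ for $\beta\ge\bK$.

\begin{proof}[Proof of Corollary \ref{cor:ER}]
By Theorems 1.1 and 2.2 of \cite{CEJKK}, $N^{-1}\E\log Z$ tends to $\log2+(C/p)\E\log\cosh(\beta J)$ for $C\le C_{\rm cond}$ and stays strictly below this value for $C>C_{\rm cond}$. Here $C_{\rm cond}$ is the infimum of those $C$ for which the supremum of their Bethe functional exceeds $\log2$. For the weights $1+\tanh(\beta J)\prod_i\sigma_i$, that functional is $\log2-\Sigma$. Theorem \ref{thm:main}(b) completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For the zero-field models listed in Theorem \ref{thm:main}, the variational problem that governs the Kauzmann transition has only two possible optimizers. Comparing the paramagnetic solution with the one obtained from frozen initial data therefore gives the exact transition in the settings of Theorem \ref{thm:TK} and Corollary \ref{cor:ER}.

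Several questions are not settled here. For $p=3$, we have not treated the regular models with $5\le C<C_0$ or the Erd\H{o}s-R\'enyi model, and we have not computed $C_0$. We have not classified the solutions of positive complexity, or evaluated the potential between its stationary points. Finally, in a magnetic field the paramagnetic solution is itself random, so the rest of the phase diagram of \cite{UK} requires a further argument.

\appendix

\section{Derivation of (\ref{eq:major})}\label{ap:major}

\emph{Comparison with the Poisson case.} In the regular model, we first show that
\begin{equation}\label{eq:envelope}
g(z)\le{\rm e}^{-y}(1+ky/p)\qquad(y\ge2,\ z\le1).
\end{equation}
This is clear at $z=1$. For $z<1$, put $r=3/(2(1+y-z))$. Since $ky/p\le y-z$, the ratio of the two sides is at most
\[
{\rm e}^y(1-z)^{C-2}(1-z/2)(1-rz)=\exp\Big(-\sum_{n\ge1}a_nz^n\Big),\qquad
a_n=\frac y{n+1}-\frac2n+\frac{2^{-n}+r^n}n .
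\]
If $y\ge3$, every $a_n$ is nonnegative. Let $y=2+\epsilon$ with $0\le\epsilon\le1$. Then $r\ge\frac12-(\epsilon-z)/6$, so $a_1\ge\epsilon/3+z/6$. Also $r^n\ge2^{-n}-n2^{1-n}\epsilon/6$, so
\[
a_n\ge-\frac2{n(n+1)}+\frac{2^{1-n}}n\ge-\frac1{12}\qquad(n\ge2).
\]
The sum is therefore at least $z[\epsilon/3+z/6-z/(12(1-z))]$. This is nonnegative for $z\le1/2$. If $z>1/2$, then $C\ge5$ gives $\epsilon\ge1/2$ and $z\le3/5$, and it is again nonnegative.

\medskip
\emph{The range $s\ge1/2$.} Here $y=ps\ge2$, and ${\rm e}^{-ps}(1+(p-1)s)$ decreases with $p$. In both models we thus have $G\le s-1+(1+3s){\rm e}^{-4s}$. It remains to prove that
\[
\Delta(s)=0.3408s^2-s+0.754-(1+3s){\rm e}^{-4s}
\]
is positive. The derivative $\Delta''=0.6816-(48s-8){\rm e}^{-4s}$ is increasing on $[1/2,\infty)$, so $\Delta$ is first concave and then convex. We have
\[
\Delta(1/2)>0.0008,\quad \Delta(1.35)>0.002,\quad -0.003<\Delta'(1.35)<0<\Delta'(1.4),\quad \Delta''(1.35)>0.
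\]
On the convex part, the minimum lies in $[1.35,1.4]$ and exceeds $0.002-0.05\times0.003$. On the concave part, $\Delta$ is positive because it is positive at both ends.

\medskip
\emph{The range $s<1/2$.} We have $F(z)=\E[(n/p-1)\mathbf 1\{n\ge2\}]$, where $n$ is ${\rm Bin}(C,z)$ or ${\rm Poisson}(y)$ in the two models. Hence $F(z)/z^2$ equals $Cd\,\E\psi(n')$ with $n'\sim{\rm Bin}(C-2,z)$, or $C^2\E\psi(n')$ with $n'\sim{\rm Poisson}(y)$, where
\[
\psi(n)=\frac{n+2-p}{p(n+1)(n+2)} .
\]
In the regular model, passing from $F$ to $G$ only raises $\psi(0)$, by $\alpha/(Cd)<1/(2p)$. This leaves $\psi(0)\le\psi(1)$.

The sequence $\psi$ increases while it is negative and is nonnegative afterwards. For any $a<0$, the sequence $\psi-a$ therefore changes sign at most once, from negative to positive. Up to a positive factor, $\E\psi(n')-a$ is a power series in $z/(1-z)$, or in $y$, whose coefficients have these signs. If it is negative at one value of $z$, it is negative at all smaller values. At $s=1/2$ we have shown that $G/s^2<0.3408-0.984$. The same bound follows for $s<1/2$.

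\section{Derivation of (\ref{eq:stab}) for $p\ge4$}\label{ap:stab}

The function $f(\theta)=1-\sqrt{1-\theta^2}$ satisfies $f(\theta\theta')\ge f(\theta)f(\theta')$. Applying this to (\ref{eq:T}) at a solution gives, for every $p\ge3$,
\begin{equation}\label{eq:betabound}
1-B\ge(1-\sech\beta)(1-B^d)^k .
\end{equation}
If $kB^{d-1}<1$, it follows that $\cosh\beta-1\le w/(1-kB^{d-1})$. Comparison of Taylor coefficients gives $\rho\le1+(\cosh\beta-1)/3$. Hence
\[
\rho\le\bar\rho(w):=1+\frac w{3[1-k(1+w)^{1-d}]} .
\]
We have $\tE X^2\le2dw$, and $k\rho|X|+{\rm e}^{-|X|}$ is a concave increasing function of $X^2$. For $w\ge w_1$ we have $dw\ge2$. By Jensen's inequality and ${\rm e}^{-2}<0.136$, it suffices to prove
\begin{equation}\label{eq:scalar}
k(1+w)^{1-d}<1,\qquad k\,\bar\rho(w)\sqrt{2dw}<(1+w)^d-0.136 .
\end{equation}
Divide the second inequality by $w^{3/2}$. Its left side is then decreasing in $w$. Its right side is increasing, because $dw/(1+w)\ge dp/(2C)>3/2$. Thus we only need to check (\ref{eq:scalar}) at $w=w_1$.

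If $w_1=1$, then $d\ge p\ge6$, $k2^{1-d}\le5/32$ and $\bar\rho\le1.4$. The claim follows from $1.4(d-1)\sqrt{2d}<2^d-1$.

If $w=w_1<1$, then $d=\frac p2(\frac1w+\frac12)+0.43p-1$. Since $(1+w)^{1/w+1/2}\ge{\rm e}$, we have
\[
(1+w)^d\ge{\rm e}^{p/2}(1+w)^{0.43p-1},\qquad 2dw=p+(1.36p-2)w .
\]
There are three cases.
\begin{itemize}
\item Let $p\ge5$. Then $k(1+w)^{1-d}\le k{\rm e}^{-p/2}<1/3$, so $\bar\rho\le1+w/2\le(1+w)^{0.6}$. Also $\sqrt{2dw}\le\sqrt p\,(1+w)^{0.68}$ and $0.43p-1\ge1.15$. It suffices that $2^{0.13}k\sqrt p+0.136<{\rm e}^{p/2}$, which holds for all $p\ge5$.
\item Let $p=4$ and $C\ge7$. Then $w<0.468$ and $k(1+w)^{1-d}<0.453$, so $\bar\rho\le1+0.61w\le(1+w)^{2/3}$. Also $\sqrt{2dw}\le2\sqrt{1+w}$. It suffices to note that $6\times1.468^{7/6-0.72}+0.136<7.27<{\rm e}^2$.
\item Let $p=4$ and $C\in\{5,6\}$. In both cases $k(1+w)^{1-d}<0.46$. For $C=5$, the left side of the second inequality in (\ref{eq:scalar}) is below $12.20$ and the right side is above $12.28$. For $C=6$, the corresponding bounds are $10.14$ and $10.67$.
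\end{itemize}

\section{The case $p=3$}\label{ap:p3}

In each case we bound $z_0$ from below for a solution with $\Sigma\le0$. We then show that every solution obeying this bound has $\lambda<1$. Lemma \ref{lem:index} completes the proof.

\subsection{Connectivity $C=4$}

Here $F(z)=-2z^2+4z^3-\frac53z^4$. Let $\Psi(z)=F(z)-0.57z^2$. On $(0,\infty)$, this function decreases to a local minimum near $0.70$, increases to a local maximum near $1.0975$, and then decreases. The local maximum is below $-0.225$, while $\Psi(0.45)>-0.225$. If $z_0\le0.45$, we thus have $\Psi(z)\le\Psi(z_0)$ for all $z\ge z_0$. Lemma \ref{lem:norm} gives
\[
-\Sigma(x)\le z_0^2\Big[\Big(-2.57+4z_0-\frac53z_0^2\Big)\log2+1.14\Big(1-0.849z_0+\frac{z_0^2}4\Big)\Big].
\]
The bracket increases on $[0,0.45]$ and is below $-0.005$ at $0.45$. Hence $\Sigma(x)\le0$ implies $B<0.55$.

We now verify (\ref{eq:stab}) for $B\le0.55$. Put $u=0.55/B\ge1$, so that $B^{-3}>6.01u^3$. Define $\eta>0$ by $\cosh\eta=1/B$. Since $h\sech h$ decreases for $h\ge1.2$, we have $1.2049\le\eta\le1.205u$. Jensen's inequality gives $\tE h_1^2\le\eta^2$. Let $Y=\tE|X|$ and $v=\tE\sech X$. Then
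\begin{equation}\label{eq:three}
Y\le1.591\,\eta,\qquad Y^2\le(1-v)(2+3\eta^2),\qquad
\tE\,{\rm e}^{-|X|}\le\min\Big\{v,\ 1-\frac{Y^2}{Y+3\eta^2}\Big\}.
\end{equation}
For the first bound, let $m=\tE|h_1|$. Averaging over the three signs gives
\[
Y=\tfrac32m+\tfrac32\tE(|h_1|-|h_2|-|h_3|)_+\le\tfrac34\big(m+\sqrt{3\eta^2-2m^2}\big)\le\tfrac34\sqrt{9/2}\;\eta .
\]
The other two bounds follow from the Cauchy-Schwarz inequality, using $X^2\le(2+X^2)(1-\sech X)$ and ${\rm e}^{-|X|}\le\min\{\sech X,\,1/(1+|X|)\}$.

In the two cases below, we use that $\rho$ increases with $\beta$ while $\rho/\cosh\beta$ decreases. After clearing denominators, each bound on a rational function of $B$ asserts the positivity of a polynomial that decreases on $[0,0.55]$. It is therefore checked at $B=0.55$.

Suppose that $v\ge0.52$. By (\ref{eq:betabound}),
\[
\sech\beta\ge B\,\frac{1-2B^2+B^5}{(1-B^3)^2}\ge0.64B .
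\]
Thus $\cosh\beta\le2.841u$ and $\rho\le1.56u$. By (\ref{eq:three}), the left side of (\ref{eq:stab}) is at most
\[
u^2\big[3.12\sqrt{6.357(1-v)}+v\big]<5.98u^2 .
\]

Suppose that $v\le0.52$. We have $m_1(x)=1-B^3v$ and $m_1(x)^2\tanh^2\beta=m_1(\hat x)\le1-B^2$. Hence
\[
\sech^2\beta\ge B^2\,\frac{1-1.04B+0.2704B^4}{(1-0.52B^3)^2}\ge0.542B^2 .
\]
Thus $\cosh\beta\le2.47u$ and $\rho\le1.454u$. The function $2\rho Y+1-Y^2/(Y+3\eta^2)$ increases with $Y$. At $Y=1.591\eta$, it is at most $5.576u^2+0.415<6u^2$. So (\ref{eq:stab}) holds in both cases.

\subsection{Large connectivity}

The inequality $\int F\,{\rm d}\kappa\le\int G\,{\rm d}\kappa$ also holds for $p=3$. As $C\to\infty$, the difference between $G$ and $f(y)=y/3-1+(1+2y/3){\rm e}^{-y}$ tends to zero uniformly. The function $\Delta(y)=0.0315y^2-0.074-f(y)$ is first concave and then convex on $[0.9,\infty)$. It satisfies
\[
\Delta(0.9)>0.0009,\quad \Delta(4.8)>0.017,\quad -0.002<\Delta'(4.8)<0<\Delta'(4.9),\quad\Delta''(4.8)>0 .
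\]
Hence $\Delta>0.0009$ on $[0.9,\infty)$. For large $C$, the last step of appendix \ref{ap:major} now gives
\[
G(z)<0.0315y^2-0.074\min\{y/0.9,1\}^2\qquad(0<z\le2).
\]
Since $0.074\log2/0.81>0.063$, Lemma \ref{lem:norm} shows that $\Sigma(x)\le0$ implies $Cz_0>0.9$.

For solutions with $Cz_0\ge2$, we use appendix \ref{ap:stab} with $w_1=2/(C-2)$. At this point $k(1+w)^{1-d}\to2{\rm e}^{-2}$, and the two sides of the second inequality in (\ref{eq:scalar}) tend to $4$ and ${\rm e}^2-0.136$. Thus $\lambda<1$ for all these solutions when $C$ is large.

It remains to consider an arbitrary sequence of temperatures and solutions with $C\to\infty$ and $Cz_0\to y\in[0.9,2]$. By (\ref{eq:betabound}), $\beta^2=O(1/C)$. By the central limit theorem, sums of $d$ or $d-1$ of the variables $h_i$ converge in law to a centred Gaussian $\Gamma$ of variance $2y$. Consequently,
\[
d\,m_1(\hat x)\to2y,\qquad m_1(x)\to1-{\rm e}^{-y}\E\sech\Gamma .
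\]
The first eigenvalue of $A$ is $m_1(\hat x)/m_1(x)$, and the others are $O(C^{-2})$. The expansion $m_1(\delta_\theta\circledast\delta_r)=r^2+\theta^2(1-r^2)^2+O(\theta^4)$ shows that the first diagonal entry of $V$ is
\[
B^{d-1}\,\tE\sech^3(h_1+\dots+h_{d-1})\to{\rm e}^{-y}\E\sech^3\Gamma .
\]
Bounding the Gaussian density by its maximum gives $4y\,\E\sech^3\Gamma\le\sqrt{\pi y}$ and $\E\sech\Gamma\le(\E\sech^2\Gamma)^{1/2}\le(\pi y)^{-1/4}$. Therefore
\[
\lambda(x)=\|Q\|\to\frac{4y\,\E\sech^3\Gamma}{{\rm e}^y-\E\sech\Gamma}\le\frac{\sqrt{\pi y}}{{\rm e}^y-(\pi y)^{-1/4}}<1 .
\]
For the last step, ${\rm e}^y-\sqrt{\pi y}-(\pi y)^{-1/4}$ is increasing for $y\ge0.9$ and exceeds $0.006$ at $y=0.9$. This proves the existence of $C_0$.

\end{document}
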